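\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}

\title{Exact disclosure and group privacy against colluding eavesdroppers in average consensus with additive obfuscation signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study collusion in the continuous-time Laplacian average consensus algorithm with locally chosen additive obfuscation signals, over strongly connected and weight-balanced digraphs. The weights are fixed, and the eavesdroppers know both the weights and the parameters of the admissibility conditions. Rezazadeh and Kia determined when one eavesdropper can reconstruct one initial value. We (a) find the exact set of initial vectors that a coalition cannot tell apart; (b) show that, for almost all balanced weights, the values of a group of agents remain jointly undetermined if and only if a Hall-type condition holds; (c) estimate the largest $k$ for which some network of $N$ agents protects all groups of $k$ agents against all coalitions of $m$ other agents. This optimum is exactly $N-m^2-2m$ for each $m\geq2$ and all large $N$. It is $N-(1+o(1))m^2$ when $m\to\infty$ and $N/m^3\to\infty$. For every $N$ it is at least $N-m^2-O(m^{7/4})$ and, if positive, at most $N-(7/8-o(1))m^2$ as $m\to\infty$.
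\end{abstract}

\section{Introduction}
Average consensus lets a network compute the mean of its agents' reference values through local communication. When these values are sensitive, each agent can perturb its dynamics and its broadcast signal in a way that leaves the limit unchanged. The method needs no keys and no separate message for each neighbor. Its usual guarantee is that one eavesdropper cannot identify the value of one agent. In practice, eavesdroppers may pool their records, and they may know some reference values from other sources. This paper asks how much protection survives these two threats, and how much the best network can offer.

\emph{Literature review}: Manitara and Hadjicostis~\cite{MH} and Mo and Murray~\cite{MM} proposed zero-sum perturbations in discrete time. For their Gaussian scheme with symmetric weights, Mo and Murray also describe the subspace of the initial condition that is disclosed to one eavesdropper. Rezazadeh and Kia~\cite{RK} treat deterministic signals in continuous time over weight-balanced digraphs. Their main result~\cite[Theorem IV.1]{RK} is that a fully informed eavesdropper, internal or external, can reconstruct an agent's value exactly when it hears that agent and all of its out-neighbors. They also show that certain partial averages are disclosed. Stronger guarantees are available in other models, which use neighbor-specific messages or secret weights~\cite{GKC,W,XL}. Our upper bounds do not apply to those models.

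Protecting single agents against $m$ colluders requires the agents' neighborhoods to form an \emph{$m$-cover-free} family, in which no set is covered by $m$ others~\cite{EFF}. Neighborhoods of this kind also occur in identifying codes~\cite{GM}. Erd\H{o}s, Frankl and F\"uredi conjectured that such a family needs $(m+1)^2$ points if it has more sets than points. After progress by Shangguan and Ge~\cite{SG}, this was proved asymptotically by Huang and Liu~\cite{HL} and exactly by Hu and Zhang~\cite{HZ}. These theorems bound the size of the whole network. For groups we need a different statement, namely that some $m$ of the neighborhoods already cover about $m^2$ points.

\emph{Statement of contributions}: We keep the algorithm of~\cite{RK} and its most informed eavesdroppers, and strengthen its main theorem in three steps. Theorem~\ref{thm:exact} determines everything that a coalition, possibly helped by wiretaps, can reconstruct. It is the counterpart in this setting of the disclosed subspace of~\cite{MM}, and it contains both parts of~\cite[Theorem IV.1]{RK}. Theorem~\ref{thm:hall} turns joint privacy into a condition on the graph alone, for almost all balanced weights. The condition of~\cite{RK} is its one-element case.

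Our main result is Theorem~\ref{thm:main}, which optimizes over all topologies and weights. The largest group size that can be protected against $m\geq2$ colluders is exactly $N-m^2-2m$ once $N$ is large in terms of $m$. For every $N$, an explicit digraph with generic balanced weights protects groups of size $N-m^2-O(m^{7/4})$. As $m\to\infty$, the coefficient of $m^2$ is optimal if $N/m^3\to\infty$. For smaller networks that protect single agents, we show only that it cannot be lowered below $7/8$.

\section{Preliminaries}
Superscripts index agents, and $r=(r^1,\dots,r^N)^\top$ is an aggregated vector. We write $z_S$ for the restriction of a vector to an index set $S$, $\LL_{S,H}$ for a submatrix, $\mathbf 1$ for the all-ones vector, and $u_+=\max\{u,0\}$.

\emph{Graph theory}: A \emph{network} is a strongly connected digraph on $\VV=\{1,\dots,N\}$, $N\geq3$, with positive edge weights $\mathsf a_{ij}$ that are balanced. An edge $(i,j)$ means that $i$ hears its out-neighbor $j$. The Laplacian is $\LL=\DD-[\mathsf a_{ij}]$, where $\DD$ is diagonal with entries $\mathsf d^i=\sum_j\mathsf a_{ij}$. Balance means $\mathbf 1^\top\LL=0$. The kernel of $\LL$ is spanned by $\mathbf 1$.

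Let $B_i$ consist of $i$ and its out-neighbors. It is the support of row $i$ of $\LL$. Let $R_p=\{i:p\in B_i\}$ be the set of \emph{listeners} of $p$. Put $B(S)=\bigcup_{i\in S}B_i$ and $R(Y)=\bigcup_{p\in Y}R_p$. Strong connectivity gives
\begin{equation}\label{eq:sc}
|R_p|\geq2,\qquad |B(S)|>|S|\ \text{ for }\emptyset\neq S\neq\VV .
\end{equation}

\section{Problem formulation}
Agent $i$ holds a reference value $r^i\in\real$ and runs the algorithm of~\cite{RK},
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x^i&=-\sum\nolimits_j\mathsf a_{ij}(x^i-y^j)+f^i,\qquad x^i(0)=r^i,\\
y^i&=x^i+g^i .
\end{aligned}
\end{equation}
Here $y^i$ is its transmitted signal. The obfuscation signals $f^i,g^i$ are measurable and essentially bounded. They are \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{aligned}
&\lim_{t\to\infty}\int_0^t(f^i+\mathsf d^ig^i)\,\mathrm d\tau=\beta^i,\\
&\lim_{t\to\infty}\int_0^t\mathrm e^{-(t-\tau)}g^i(\tau)\,\mathrm d\tau=\alpha,
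\end{aligned}
\end{equation}
where $\alpha$ and $\beta$ are fixed and $\sum_i\beta^i=0$. With admissible signals, every $x^i$ converges to $\bar r=\frac1N\sum_jr^j$~\cite[Theorems III.1 and III.2]{RK}. In vector form,
\begin{equation}\label{eq:vec}
\dot x=-\LL y+f+\DD g .
\end{equation}

\begin{defn}[Knowledge set]
An eavesdropper consists of a coalition $C\subseteq\VV$ and a set $T\subseteq\VV$ of tapped agents. Its observed set is $O=B(C)\cup T$, assumed nonempty, and its hidden set is $H=\VV\setminus O$. Its knowledge set consists of the weighted graph, the conditions~\eqref{eq:adm} with $\alpha$ and $\beta$, the signals $y^j$ on $[0,\infty)$ for $j\in O$, and $r^j,f^j,g^j$ for $j\in C$.
\end{defn}

A vector $r'$ is \emph{consistent} if some admissible execution started at $r'$ produces the same knowledge set. A function of $r$ can be \emph{reconstructed} if it is constant on the consistent vectors. As in~\cite{RK}, the eavesdropper has no prior bound or distribution for the values or the signals.

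\begin{defn}[Group privacy]\label{def:priv}
A group $S\subseteq\VV$ is private if every vector of $\real^S$ is the restriction of a consistent vector. A network is $(m,k)$-private if, for every coalition with $1\leq|C|\leq m$ and $T=\emptyset$, every group $S\subseteq\VV\setminus C$ with $|S|\leq k$ is private. We denote by $k^\star(N,m)$ the largest $k\geq0$ for which an $(m,k)$-private network on $N$ agents exists.
\end{defn}

In an $(m,k)$-private network, an agent's value stays arbitrary for $m$ colluders even if they are told the values of $k-1$ further agents. The internal eavesdropper of~\cite{RK} corresponds to $m=k=1$. We want to know (a) which vectors are consistent; (b) which groups a given topology can protect; (c) how large $k^\star(N,m)$ is.

\section{Privacy preservation evaluation}
\subsection{A given network}
Following~\cite{RK}, we pair a family of indistinguishable executions with an observer.

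\begin{lem}[Indistinguishable initial conditions]\label{lem:ind}
If $z\in\real^N$ and $z_O=0$, then $r+\LL z$ is consistent.
\end{lem}
\begin{proof}
Set $g'=g+\mathrm e^{-t}(z-\LL z)$ and $f'=f-\DD(g'-g)$. Then $f'+\DD g'=f+\DD g$, and $g'-g$ decays exponentially. So~\eqref{eq:adm} holds with the same parameters. Substitution in~\eqref{eq:vec} shows that the execution started at $r+\LL z$ is
\[
x'=x+\mathrm e^{-t}\LL z,\qquad y'=y+\mathrm e^{-t}z .
\]
Hence $y'_O=y_O$. For $j\in C$ we have $B_j\subseteq O$, so $z^j=(\LL z)^j=0$. Thus $r^j,f^j,g^j$ are also unchanged.
\end{proof}

\begin{lem}[Observer for a linear combination]\label{lem:obs}
Let $w\in\real^N$ satisfy $(\LL^\top w)_H=0$, and let $o\in O$. The observer
\begin{align*}
\dot\psi&=w^\top\LL y,\qquad \psi(0)=-w^\top\beta,\\
\dot\eta&=-\eta+y^o,\qquad \eta(0)=0,\\
\nu&=\psi+(\mathbf 1^\top w)(\eta-\alpha)
\end{align*}
uses only the knowledge set, and $\nu(t)\to w^\top r$.
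\end{lem}
\begin{proof}
The hypothesis says that $w^\top\LL y$ involves only $y_O$. By~\eqref{eq:vec}, the derivative of $\psi+w^\top x$ is $w^\top(f+\DD g)$. So $\psi+w^\top x\to w^\top r$ by~\eqref{eq:adm}. Finally, $w^\top x\to(\mathbf 1^\top w)\bar r$, and $\eta\to\bar r+\alpha$ because $y^o=x^o+g^o$.
\end{proof}

\begin{thm}[Exact disclosure]\label{thm:exact}
Consider an admissible execution of~\eqref{eq:alg} over any network, and any eavesdropper.
\begin{itemize}
\item[(a)] The consistent vectors are exactly those in $r+\mathcal Z$, where $\mathcal Z=\{\LL z:z_O=0\}$.
\item[(b)] The combination $w^\top r$ can be reconstructed if and only if $(\LL^\top w)_H=0$. These $w$ form a space of dimension $|O|$.
\item[(c)] A group $S$ is private if and only if $\operatorname{rank}\LL_{S,H}=|S|$. In particular, $r^i$ can be reconstructed if and only if $B_i\subseteq O$.
\end{itemize}
\end{thm}
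\begin{proof}
The orthogonal complement of $\mathcal Z$ is $\{w:(\LL^\top w)_H=0\}$. By Lemma~\ref{lem:obs}, every consistent $r'$ has $r'-r$ orthogonal to this complement, so $r'-r\in\mathcal Z$. Lemma~\ref{lem:ind} gives the converse, which proves (a). Since $O\neq\emptyset$, the map $\LL$ is injective on $\{z:z_O=0\}$. Hence $\dim\mathcal Z=|H|$, and (b) follows. The restriction of $\mathcal Z$ to $S$ is the column space of $\LL_{S,H}$, which gives (c).
\end{proof}

Taking $C=\{1\}$ and $T=\emptyset$, or taking $C=\emptyset$, in the last statement gives the two parts of~\cite[Theorem IV.1]{RK}. For larger groups, the rank depends on the weights. The next result shows that the balance constraint does not lower its best possible value. Its proof is in the appendix. ``Almost all'' refers to Lebesgue measure on the linear space of balanced edge weightings.

\begin{thm}[A graph condition for group privacy]\label{thm:hall}
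Fix a strongly connected digraph. For any positive balanced weights, a private group $S$ satisfies
\begin{equation}\label{eq:hall}
|B(S')\setminus O|\geq|S'|\quad\text{for all }S'\subseteq S .
\end{equation}
Positive balanced weights exist. For almost all of them,~\eqref{eq:hall} is also sufficient for privacy, simultaneously for all groups and all eavesdroppers.
\end{thm}

\subsection{The best network}
By Theorem~\ref{thm:hall}, $k^\star(N,m)$ is the largest $k$ for which some strongly connected digraph on $N$ agents satisfies
\begin{equation}\label{eq:star}
\begin{gathered}
|B(S)\setminus B(C)|\geq|S|\quad\text{for all disjoint }C,S\\
\text{with }1\leq|C|\leq m\text{ and }|S|\leq k .
\end{gathered}
\end{equation}
Two effects compete here. Each agent must hear many signals, or a coalition will cover them all. But then the coalition also hears many signals, and each of them discloses one linear combination. Our main result, proved in the appendix, measures the resulting loss.

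\begin{thm}[Coalition size versus group size]\label{thm:main}
For algorithm~\eqref{eq:alg} and the privacy notion of Definition~\ref{def:priv}, the following hold.
\begin{itemize}
\item[(a)] There is an absolute constant $c_0$ such that, for all $N\geq3$ and $m\geq1$,
\[k^\star(N,m)\geq N-m^2-c_0m^{7/4}.\]
\item[(b)] For each $\epsilon>0$ there is $m_0$ such that, if $m\geq m_0$ and $k^\star(N,m)\geq1$, then
\[k^\star(N,m)\leq N-(7/8-\epsilon)m^2.\]
\item[(c)] If $m\to\infty$ and $N/m^3\to\infty$, then
\[k^\star(N,m)=N-(1+o(1))m^2.\]
\item[(d)] For each $m\geq2$ there is $N_0(m)$ such that, for all $N\geq N_0(m)$,
\[k^\star(N,m)=N-m^2-2m.\]
\end{itemize}
\end{thm}

\begin{rem}[Boundary cases]\rm
For one eavesdropper, $k^\star(N,1)=N-2$. Indeed $|H|\leq N-2$, and the directed ring satisfies~\eqref{eq:star} with $k=N-2$.

The case $k=1$ is governed by the theorem of Hu and Zhang~\cite{HZ} quoted in the introduction. Suppose~\eqref{eq:star} holds with $k=1$ and $m\geq2$. Deleting $B_1$ and its points leaves an $(m-1)$-cover-free family of $N-1$ sets on at most $N-m-1$ points. Hence $N\geq m^2+m+1$. Part (a) shows that, beyond $m^2+c_0m^{7/4}$ agents, each added agent raises the guaranteed group size by one. The proof of Theorem~\ref{thm:main} does not use~\cite{HL,HZ}.
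\end{rem}

\section{Performance demonstration}
Take the complete bipartite graph with sides $\{1,2,3\}$ and $\{4,5,6\}$, one of the privacy-preserving topologies of~\cite{RK}. Use unit weights, and let $C=\{1\}$ and $T=\emptyset$. Then $H=\{2,3\}$, and $\mathcal Z$ is spanned by
\[(0,3,0,-1,-1,-1)^\top,\qquad(0,0,3,-1,-1,-1)^\top.\]
Each of the agents $2,\dots,6$ is private on its own. However, Lemma~\ref{lem:obs} gives
\[r^4-r^5=\beta^5-\beta^4+3\lim_{t\to\infty}\int_0^t(y^4-y^5)\,\mathrm d\tau,\]
and likewise for $r^4-r^6$. So learning $r^4$ from another source exposes agents $5$ and $6$.

Now give the undirected edges $\{2,4\},\{2,5\},\{2,6\}$ the weights $1,2,3$. The first vector becomes $(0,6,0,-1,-2,-3)^\top$. Any two of the rows $2,\dots,6$ of $\LL_{\VV,H}$ are now independent, so every pair of these agents is private from agent $1$. No weights protect a triple, because $|H|=2$. The directed ring on six agents protects every group of four.

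\section{Conclusions}
A fully informed eavesdropper on algorithm~\eqref{eq:alg} learns exactly one independent linear combination of the reference values for each signal it hears. For almost all balanced weights, Hall's condition identifies the groups that stay private. Against $m\geq2$ colluders, the best sufficiently large network protects groups of exactly $N-m^2-2m$ agents. When $N$ lies between the orders $m^2$ and $m^3$, our bounds leave the asymptotic coefficient of $m^2$ between $7/8$ and $1$. Closing this gap remains open.

\section{Appendix}
We first state the published results and the auxiliary lemmas that the proofs need. Besides Hall's marriage theorem and the Perron--Frobenius theorem, we use the following.
\begin{itemize}
\item[(F1)] \emph{Rado}~\cite{R}. Finitely many subspaces $W_i$, $i\in S$, contain linearly independent vectors $u_i\in W_i$ if $\dim\sum_{i\in S'}W_i\geq|S'|$ for all $S'\subseteq S$.
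\item[(F2)] \emph{Tutte--Berge}~\cite{LP}. A graph with vertex set $A$ and matching number $\mu$ has a set $K\subseteq A$ with $|K|+c=2(|A|-\mu)$, where $c$ counts the odd components of the subgraph induced on $K$.
\item[(F3)] \emph{Erd\H{o}s--Rado}~\cite{ER}. Among more than $M!\,h^M$ distinct sets of a common size at most $M$, some $h$ form a \emph{sunflower}. That is, all their pairwise intersections equal one set, the \emph{kernel}. The remaining parts are the \emph{petals}.
\item[(F4)] \emph{Baker--Harman--Pintz}~\cite{BHP}. The least prime that is at least $u$ is $u+O(u^{0.525})$.
\item[(F5)] Fix $d\geq3$, and choose a $d$-regular bipartite graph with $N$ vertices on each side uniformly at random. With probability tending to $1$, its second adjacency eigenvalue is at most $2\sqrt{d-1}+o(1)$~\cite{BDH}. For each fixed $\gamma$, the probability that its girth exceeds $2\gamma$ has a positive limit~\cite{MWW}.
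\end{itemize}

\begin{lem}[Auxiliary result 1]\label{lem:ub}
Let a strongly connected digraph satisfy~\eqref{eq:star} with $k\geq1$. Let $1\leq|C|\leq m$ and $O=B(C)$. Then $k\leq N-|O|$. More generally, if $Y\subseteq\VV\setminus O$ and $|R(Y)|-|Y|<|O|-|C|$, then $k\leq N-|O|-|Y|$.
\end{lem}
\begin{proof}
More than $N-|O|-|Y|$ agents lie outside $C\cup R(Y)$. Take a set $S$ of exactly $N-|O|-|Y|+1$ of them. Then $B(S)\setminus O\subseteq\VV\setminus(O\cup Y)$, so $|B(S)\setminus O|<|S|$. Hence $k<|S|$.

Any $N-1$ agents hear all of $\VV$, so $k\geq1$ forces $m<N-1$. Thus $|O|>|C|$ by~\eqref{eq:sc}, and $Y=\emptyset$ is always allowed.
\end{proof}

The next lemma is a standard finite-plane incidence estimate. For an odd prime $q$, the \emph{parabola with vertex} $(a,b)\in\mathbb F_q^2$ is $\{(u,b+(u-a)^2):u\in\mathbb F_q\}$.

\begin{lem}[Auxiliary result 2]\label{lem:par}
Parabolas with distinct vertices share at most one point. If a set $S$ of parabolas avoids a set $Y$ of points, then $|S||Y|\leq q^3$.
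\end{lem}
\begin{proof}
For vertices $(a,b)\neq(a',b')$, the equation for a common point has degree one in $u$ if $a\neq a'$, and has no solution otherwise. Let $e(p)$ count the parabolas of $S$ through $p$. Then $\sum_pe(p)=q|S|$ and $\sum_pe(p)^2\leq q|S|+|S|^2$. Therefore
\[|Y|\,|S|^2/q^2\leq\sum\nolimits_p\bigl(e(p)-|S|/q\bigr)^2\leq q|S|.\qedhere\]
\end{proof}

We now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
The rows of $\LL_{S',H}$ are supported on $B(S')\setminus O$. So necessity follows from Theorem~\ref{thm:exact}(c).

Given any positive weights, there is a positive vector $\xi$ with $\xi^\top\LL=0$. The weights $\xi^i\mathsf a_{ij}$ are balanced, and this change only rescales the rows of $\LL$. In particular, the positive balanced weights form a nonempty open subset of the space of balanced weightings.

Assume~\eqref{eq:hall}. Let $W_i$ be the space of zero-sum vectors supported on $B_i$, and let $\pi$ denote restriction to $H$. Split $S'\subseteq S$ into the connected classes of the relation $B_i\cap B_j\neq\emptyset$. For a class $Q$, the space $\sum_{i\in Q}W_i$ consists of all zero-sum vectors supported on $B(Q)$. If $B(Q)$ meets $O$, its image under $\pi$ has dimension $|B(Q)\setminus O|\geq|Q|$. Otherwise $Q\neq\VV$, and the dimension is $|B(Q)|-1\geq|Q|$ by~\eqref{eq:sc}. Different classes have disjoint supports, so these dimensions add.

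By (F1), there are $u_i\in W_i$, $i\in S$, whose restrictions $\pi u_i$ are independent. Each $u_i$ is row $i$ of a Laplacian for some real weights on the edges leaving $i$. Hence some $|S|\times|S|$ minor of $\LL_{S,H}$ is a nonzero polynomial in the weights. It is nonzero at some positive weights and, after rescaling rows, at some balanced ones. Its zeros therefore form a null set in the space of balanced weightings. There are only finitely many pairs $(S,O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $k^\star$ is nonincreasing in $m$, we may assume that $m$ is large. Put $\omega=m+2m^{3/4}$. We may also assume $N\geq\omega^2$, since otherwise the bound is negative for a suitable $c_0$. Let
\[\ell=\lfloor N/\omega^2\rfloor,\qquad n=N/\ell\in[\omega^2,2\omega^2).\]
Let $q$ be the least prime that is at least $n/\omega$. Put $s=\lfloor n/q\rfloor$ and $\Lambda=q^{3/2}$. Then $q^2\geq n$ and $s\leq\omega\leq q$. By (F4),
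\[s=\omega-O(m^{0.525}),\qquad \Lambda\leq3m^{3/2}.\]

\emph{The digraph.} Divide the agents into $\ell$ cyclically ordered layers, each of size $\lfloor n\rfloor$ or $\lceil n\rceil$. Label each layer by a lexicographic initial segment of $\mathbb F_q^2$. It consists of the columns $\{a\}\times\mathbb F_q$ for $a=0,\dots,s-1$ and a subset of at most one more column. For an agent $i$, let $\Pi_i$ be the set of agents in the next layer that lie on the parabola whose vertex is the label of $i$. Set $B_i=\Pi_i\cup\{i\}$. When $\ell=1$, we have $i\in\Pi_i$. For every $\ell$, Lemma~\ref{lem:par} gives
\begin{equation}\label{eq:lin}
s\leq|\Pi_i|\leq s+1,\qquad|\Pi_i\cap B_j|\leq1\quad(j\neq i).
\end{equation}

In columns $0$ and $1$, a directed path can advance through the layers with its label fixed. It can also use the steps $(0,b)\to(1,b+1)\to(0,b+2)$. Since $q$ is odd, the agents in these two columns of all layers are mutually reachable. Every other agent has an out-neighbor and an in-neighbor among them. So the digraph is strongly connected.

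\emph{Violating groups are large.} Let $1\leq|C|\leq m$ and $O=B(C)$, so that $|O|\leq m(s+2)$. Suppose that $S\subseteq\VV\setminus C$ and that $X=B(S)\setminus O$ has fewer elements than $S$. Put $Y=\VV\setminus(O\cup X)$. Then $S$ is disjoint from $R(Y)$, which contains $Y$, and
\begin{equation}\label{eq:gap}
N-|S|-|Y|<|O|.
\end{equation}
Write $S_j,X_j,Y_j$ for the parts in layer $j$. Call layer $j$ \emph{large} if $|S_j|>\Lambda$. In that case $|Y_{j+1}|<\Lambda$ by Lemma~\ref{lem:par}.

Suppose that no layer is large. By~\eqref{eq:lin}, each $\Pi_i$ with $i\in S_j$ has at least $s-m$ points in $X_{j+1}$. No pair of points lies in two of these sets, so
\[|S_j|(s-m)(s-m-1)\leq|X_{j+1}|^2.\]
Here $(s-m)(s-m-1)=(4+o(1))m^{3/2}\geq|S_j|$. Thus $|X_{j+1}|\geq|S_j|$ for all $j$, contrary to $|X|<|S|$.

Suppose next that layer $j$ is large and layer $j+1$ is not. Then layer $j+1$ has at least $s^2-2\Lambda>m(s+2)$ agents outside $S\cup Y$, contrary to~\eqref{eq:gap}.

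So every layer is large, and $|Y_j|<\Lambda$ for all $j$. Each point of $Y_j$ lies in $\Pi_i$ for exactly $s$ agents $i$ in the first $s$ columns of layer $j-1$. Two points share at most one such agent. By Cauchy--Schwarz, $Y_j$ has at least
\[\frac{s^2|Y_j|}{s+|Y_j|}\geq\frac{\sqrt m}{4}|Y_j|\]
listeners in layer $j-1$. Summing over the layers and using~\eqref{eq:gap},
\[\tfrac14\sqrt m\,|Y|\leq|R(Y)|\leq N-|S|<|O|+|Y|.\]
Hence $|Y|=O(m^{3/2})$, and $|S|>N-|O|-|Y|\geq N-m^2-O(m^{7/4})$.
\end{proof}

The next proof takes two ideas from the literature on cover-free families: deleting large sets, and studying matchings of pairs that lie in a second set~\cite{EFF,SG}. We combine them with (F2) to find a coalition that hears many signals.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Consider a sequence of strongly connected digraphs that satisfy~\eqref{eq:star} with $k\geq1$ and $m\to\infty$. Fix $\kappa\in(3/4,1)$. Choose a largest set $C_0$, possibly empty, such that $|C_0|\leq m$ and
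\[|B(C_0)|\geq\kappa(m^2-s^2),\qquad\text{where }s=m-|C_0|.\]
We show that $s$ stays bounded if $\kappa<7/8$, and also if $N/m^3\to\infty$. Lemma~\ref{lem:ub} then gives $k\leq N-\kappa m^2+O(1)$. This proves (b) and, together with (a), proves (c).

Suppose instead that $s\to\infty$ along a subsequence. All error terms below are uniform over agents and points.

\emph{Step 1: the residual family.} Let $U=\VV\setminus B(C_0)$, and put $A_i=B_i\cap U$ for the $n=N-|C_0|$ agents $i\notin C_0$. Then $|U|\leq n$. By~\eqref{eq:sc}, \eqref{eq:star} and the maximality of $C_0$:
\begin{itemize}
\item[(P1)] Every point of $U$ lies in at least two of the $A_i$, and no $A_i$ is covered by $s$ or fewer others.
\item[(P2)] For $1\leq d\leq s$, any $d$ of the $A_i$ cover fewer than $\kappa d(2s-d)$ points.
\end{itemize}
In particular, $|A_i|<2\kappa s$, and any $s$ or fewer sets cover fewer than $\kappa s^2$ points.

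\emph{Step 2: marked points.} Let $\Gamma_i$ be the graph on $A_i$ in which two points are adjacent if some other $A_j$ contains both. A maximum matching and its unmatched points partition $A_i$ into $\rho_i$ parts. Each part lies in another set, so $\rho_i>s$ by (P1). By (F2), there is $K_i\subseteq A_i$, of size $\sigma_i$ and with $c_i$ odd components, such that $\sigma_i+c_i=2\rho_i$. Since $c_i\leq\sigma_i$,
\begin{equation}\label{eq:tb}
s<\sigma_i<2\kappa s,\qquad c_i>2s-\sigma_i>2(1-\kappa)s.
\end{equation}
Let $i$ \emph{mark} one point in each odd component of $K_i$ of size at most $\sqrt s$. It marks at least $c_i-2\sqrt s=(1-o(1))c_i$ points.

Let $J_p$ be the set of agents that marked $p$. For distinct $i,j\in J_p$, the set $A_j$ meets $K_i$ only in the component of $p$. Therefore
\begin{equation}\label{eq:pencil}
\Bigl|\bigcup\nolimits_{i\in J}A_i\Bigr|\geq\sum\nolimits_{i\in J}(\sigma_i-\sqrt s)\quad\text{for }J\subseteq J_p .
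\end{equation}
Eventually $s(s-\sqrt s)>\kappa s^2$, so (P2) gives $|J_p|<s$.

\emph{Step 3: the case $\kappa<7/8$.} Apply~\eqref{eq:pencil} and (P2) to $J=\{i\in J_p:\sigma_i>\lambda\}$, and maximize the resulting quadratic in $|J|$. This gives
\begin{equation}\label{eq:hinge}
\sum_{i\in J_p}(\sigma_i-\lambda)_+\leq\frac{(2\kappa s-\lambda)^2}{4\kappa}+s^{3/2}.
\end{equation}
For $1\leq u\leq7/4$,
\[\frac1{2-u}\leq2\bigl(u-\tfrac12\bigr)+6\bigl(u-\tfrac32\bigr)_+ .\]
Indeed, the left side is convex, and the right side interpolates it linearly at $1$, $3/2$ and $7/4$. Take $u=\sigma_i/s$. Using~\eqref{eq:tb}, and~\eqref{eq:hinge} with $\lambda=s/2$ and $\lambda=3s/2$, we obtain
\begin{align*}
\sum_{i\in J_p}\frac1{c_i}&\leq\frac{2(2\kappa-\frac12)^2+6(2\kappa-\frac32)^2}{4\kappa}+o(1)\\
&=1-\frac{(7-8\kappa)(2\kappa-1)}{2\kappa}+o(1).
\end{align*}
The sum of the left side over $p\in U$ is at least $(1-o(1))n$. Since $|U|\leq n$, this is a contradiction.

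\emph{Step 4: the case $N/m^3\to\infty$.} Now $n/s^3\to\infty$. Choose $\delta\to0$ so slowly that $\delta s\to\infty$ and $\delta^6n/s^3\to\infty$. Call a point \emph{heavy} if it lies in more than $\delta n/s$ of the $A_i$, and \emph{light} otherwise. Let $l_i$ count the light points of $A_i$, and let $\bar l$ be the average of the $l_i$.

If $Q\subseteq U$ and $|Q|\leq s^2$, the sets $A_i$ have on average at most $\delta s$ light points in $Q$. So some $A_i$ has at least $\bar l-\delta s$ points outside $Q$. Start from any $J\subseteq J_p$ and add such a set $s-|J|$ times. By~\eqref{eq:pencil} and (P2),
\[\sum\nolimits_{i\in J}(\sigma_i-\bar l)\leq s(\kappa s-\bar l)+s^{3/2}+\delta s^2.\]
The case $J=\emptyset$ shows that the right side is nonnegative and that eventually $\bar l<s$. Take $J=J_p$ and sum over $p\in U$ to get
\begin{equation}\label{eq:avg}
\frac1n\sum\nolimits_ic_i(\sigma_i-s)\leq s(\kappa s-\bar l)+o(s^2).
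\end{equation}

We next bound the left side from below. There are at most $2s^2/\delta$ heavy points. Say that $i$ \emph{owns} a triple of heavy points if $A_i$ is the only set containing it. Call $i$ \emph{typical} if it owns fewer than $\binom{\lceil\delta s\rceil}{3}$ triples. A triple has at most one owner, so only $O(s^3/\delta^6)=o(n)$ agents are not typical.

Let $i$ be typical. Any $\lceil\delta s\rceil$ heavy points of $A_i$ include a triple that lies in another set. Hence fewer than $\lceil\delta s\rceil$ components of $K_i$ contain a heavy point, and
\begin{equation}\label{eq:cl}
c_i\leq l_i+o(s).
\end{equation}
It also follows, by removing triples one at a time, that any $v$ heavy points of $A_i$ can be covered by $v/3+o(s)$ other sets. Suppose that $e$ of the $\rho_i$ parts from Step 2 contain a light point, so $e\leq l_i$. The other parts hold at most $2(\rho_i-e)$ points, all heavy. By (P1), $s\leq e+\frac23(\rho_i-e)+o(s)$. With $b=s-l_i$, this gives
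\begin{equation}\label{eq:gain}
\sigma_i+c_i=2\rho_i\geq2s+b-o(s).
\end{equation}

If $b>0$, then~\eqref{eq:tb}, \eqref{eq:cl} and~\eqref{eq:gain} give $b-o(s)\leq c_i\leq s+o(s)$. Hence
\begin{align*}
c_i(\sigma_i-s)&\geq c_i(s+b-c_i)-o(s^2)\\
&=sb+(c_i-b)(s-c_i)-o(s^2)\\
&\geq sb-o(s^2).
\end{align*}
The last bound also holds if $b\leq0$, because $\sigma_i>s$. All terms are $O(s^2)$, so the atypical agents affect the average by $o(s^2)$. The left side of~\eqref{eq:avg} is therefore at least $s(s-\bar l)-o(s^2)$. This contradicts $\kappa<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Fix $m\geq2$, and put $M=m^2+2m$.

\emph{Upper bound.} Suppose that~\eqref{eq:star} holds with $k>N-M$ for a sequence of strongly connected digraphs with $N\to\infty$. Then no $B_i$ is covered by $m$ or fewer others. By Lemma~\ref{lem:ub}, every coalition of size at most $m$ hears fewer than $M$ signals. In particular, the $B_i$ are distinct and have size less than $M$.

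Let $h\to\infty$ with $h^M=o(N)$. By (F3), all but $o(N)$ of the $B_i$ can be partitioned into sunflowers, each with $h$ members of equal size. The union $Z$ of the kernels has size at most $MN/h=o(N)$. Every petal has at least $m$ points, since one other set covers the kernel and each petal point lies in another set.

Given $m$ of these sunflowers, with repetitions allowed, choose a member of each in turn. Since $h$ is large, we can make its petal avoid all $m$ kernels and all earlier petals. The resulting $m$ agents hear the union of the kernels and $m$ disjoint petals. As $m(m+2)=M$, all petals have size $m$ or $m+1$.

We claim that some coalition $C$ of size $m$ has $|B(C)|\geq m^2+m$. The choice just described gives one if some petal has size $m+1$ or if $|Z|\geq m$. Assume neither holds. Let $B_i$ have kernel $Z_i$ and petal $P_i$. Call a pair in $Z_i\times P_i$ \emph{shared} if another set contains both of its points. A matching of shared pairs that saturates $Z_i$ would give a cover of $B_i$ by $m$ other sets. So, by Hall's theorem, some nonempty $Z'\subseteq Z_i$ forms shared pairs with fewer than $|Z'|$ petal points. Thus $B_i$ has at least $|Z'|(m-|Z'|+1)\geq m$ unshared pairs. Unshared pairs of different sets are distinct elements of $Z\times\VV$. This gives $m(N-o(N))\leq(m-1)N$, which is false. The claim follows.

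Let $O=B(C)$ for such a coalition, and let $V'=\VV\setminus(Z\cup O)$. Then $|V'|=N-o(N)$ and
\[\sum\nolimits_{p\in V'}|R_p|\leq(m+1)N+o(N).\]
So $V''=\{p\in V':|R_p|\leq m+1\}$ has at least $N/(m+2)-o(N)$ points. If all of them have exactly $m+1$ listeners, the same inequality gives $|V''|=N-o(N)$, and then two of them have a common listener. Otherwise one of them has at most $m$ listeners. In both cases some $Y\subseteq V''$ of size $m$ has $|R(Y)|<m^2+m\leq|O|$. Lemma~\ref{lem:ub} gives $k\leq N-|O|-m\leq N-M$, a contradiction.

\emph{Lower bound.} Fix $\theta$ with $2\sqrt m/(m+1)<\theta<1$, and an integer $\gamma\geq1$ with $\gamma/(\gamma+m^2)>\theta$. By (F5), for all large $N$ there is an $(m+1)$-regular bipartite graph with $N$ vertices on each side, girth above $2\gamma$, and second eigenvalue at most $\theta(m+1)$. Let $W$ and $Y$ be sets on opposite sides with no edge between them. Splitting their indicator vectors into constant and zero-sum parts gives the usual mixing inequality
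\begin{equation}\label{eq:mix}
|W||Y|\leq\theta^2(N-|W|)(N-|Y|).
\end{equation}
A set of $v$ vertices on one side, with $1\leq v\leq\gamma$, spans a forest together with its neighbors. It therefore has at least $mv+1$ neighbors.

Label both sides by $\VV$ along a perfect matching, and let $B_i$ be the neighborhood of the left vertex $i$. By~\eqref{eq:mix}, no nonempty proper subset $W$ has $B(W)=W$. So the resulting digraph is strongly connected.

Suppose that~\eqref{eq:star} fails for $k=N-M$, and take a violating pair $C,S$ with $S$ minimal. Put $O=B(C)$, $X=B(S)\setminus O$, $Y=\VV\setminus(O\cup X)$ and $W=S\cup C$. From $|O|\leq(m+1)|C|$ and $|X|<|S|\leq N-M$, we get
\[|Y|\geq m+1,\qquad N-|W|-|Y|<m^2.\]
No edge joins $W$ to $Y$. So~\eqref{eq:mix} and the choice of $\gamma$ give $\min\{|W|,|Y|\}\leq\gamma$.

If $|Y|\leq\gamma$, then $m|Y|+1\leq|R(Y)|\leq N-|W|<|Y|+m^2$. This forces $|Y|<m+1$, a contradiction.

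If $|W|\leq\gamma$, then $W$ and its neighbors span a forest. By minimality, $S$ and its neighbors span a connected subgraph of it. Each member of $C$ therefore has at most one neighbor in $B(S)$. Hence $|X|\geq m|S|+1-m\geq|S|$, again a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{RK} N. Rezazadeh and S. S. Kia, ``Privacy preservation in continuous-time average consensus algorithm via deterministic additive obfuscation signals,'' arXiv:1904.05286.
\bibitem{MH} N. E. Manitara and C. N. Hadjicostis, ``Privacy-preserving asymptotic average consensus,'' in \emph{European Control Conference}, 2013.
\bibitem{MM} Y. Mo and R. M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{GKC} N. Gupta, J. Katz, and N. Chopra, ``Privacy in distributed average consensus,'' \emph{IFAC-PapersOnLine}, vol. 50, 2017.
\bibitem{W} Y. Wang, ``Privacy-preserving average consensus via state decomposition,'' arXiv:1902.09576.
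\bibitem{XL} Y. Xiong and Z. Li, ``Privacy-preserved average consensus algorithms with edge-based additive perturbations,'' arXiv:2109.02192.
\bibitem{EFF} P. Erd\H{o}s, P. Frankl, and Z. F\"uredi, ``Families of finite sets in which no set is covered by the union of $r$ others,'' \emph{Israel J. Math.}, vol. 51, 1985.
\bibitem{GM} S. Gravier and J. Moncel, ``Construction of codes identifying sets of vertices,'' \emph{Electron. J. Combin.}, vol. 12, R13, 2005.
\bibitem{SG} C. Shangguan and G. Ge, ``New bounds on the number of tests for disjunct matrices,'' arXiv:1501.03566.
\bibitem{HL} X. Huang and H. Liu, ``The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.22021.
\bibitem{HZ} Y. Hu and L. Zhang, ``A proof of the strong Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.24442.
\bibitem{R} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
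\bibitem{LP} L. Lov\'asz and M. D. Plummer, \emph{Matching Theory}. North-Holland, 1986.
\bibitem{ER} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol. 35, 1960.
\bibitem{BHP} R. C. Baker, G. Harman, and J. Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol. 83, 2001.
\bibitem{BDH} G. Brito, I. Dumitriu, and K. D. Harris, ``Spectral gap in random bipartite biregular graphs and applications,'' \emph{Combin. Probab. Comput.}, vol. 31, 2022.
\bibitem{MWW} B. D. McKay, N. C. Wormald, and B. Wysocka, ``Short cycles in random regular graphs,'' \emph{Electron. J. Combin.}, vol. 11, R66, 2004.
\end{thebibliography}
\end{document}
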